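# Below $\sqrt T$: Minimax Regret of Contextual Rollout Bandits with Performance-Gain Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2026) treat rollout selection in reinforcement learning with verifiable rewards (RLVR) as a contextual bandit. Their main theorem is a regret bound $\tilde O(D\sqrt T)$. Here $D\approx\tilde d+S\sqrt{\tilde d}$, where $\tilde d$ is the effective dimension of the neural tangent kernel and $S$ is the kernel norm of the rewards. We improve this bound in two ways.

With fully adaptive arms, and any number of them, we obtain $\tilde O\big((\tilde d+D^{2/3})\sqrt T\big)$. We then show that $\sqrt T$ itself can be beaten, because the scheduling reward is a difference of consecutive evaluations and its noise telescopes. If the $M$ arms respond to past selections with a lag of $\tau$ rounds, our scheduler has regret
$$\tilde O\Big(\sqrt{MT}\,\min\{D^{1/2}n^{-1/4},\,D^{2/3}n^{-1/3}\}\Big),\qquad n\approx\min\{\tau,\sqrt{T/(MD)}\}.$$
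For polylogarithmic $D$ and $M$, this reaches $\tilde O(T^{1/3})$ at lag $\sqrt T$. A two-armed lower bound matches it in $T$, $\tau$ and $D$ up to logarithmic factors.

## 1. Introduction

RLVR trains a language model on its own responses, called rollouts, which a verifier scores. Rollouts differ in how much they help, so the choice of which ones to train on matters. Lu et al. (2026) regard each rollout as an arm and reward a scheduler with the change in mean verifier score after the update. For one selection per round, their Theorem 5.4 states a regret bound of $\tilde O(\sqrt T(\tilde d+S\sqrt{\tilde d}))$.

That bound leaves two features of the problem unused. First, $\tilde d$ is computed from all offered arms, which constrains the problem more than a bound on the played arms alone. Second, each evaluation enters two consecutive rewards with opposite signs. A sum of $k$ consecutive rewards therefore has noise variance $O(1)$, and a smoothly weighted sum has noise variance $O(1/k)$.

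The second feature is hard to exploit when the arms change every round. A long sum mixes many unrelated decisions, and an environment that reacts immediately can cancel each decision in the next round. We measure the speed of this reaction by a lag $\tau$, where $\tau=1$ is unrestricted adaptivity. Our scheduler has two components.

*(i) Coupled exploration.* Exploratory choices within a block of rounds share one Gaussian vector, so that their effects accumulate.

*(ii) Multiscale updates.* The scheduler reads rewards through smooth windows of every dyadic width. It learns the differences between arms together with the common trend that would otherwise hide them.

Our contributions are the following.

- **A sharper bound in the original setting.** At $\tau=1$ we replace $S\sqrt{\tilde d}$ by $(S\sqrt{\tilde d})^{2/3}$, with only logarithmic dependence on the number of arms.
- **Regret below $\sqrt T$.** For bounded $M,S,\tilde d$, the regret is $\tilde O(\sqrt T/\tau^{1/3}+T^{1/3})$. The scheduler does not need to see future arms.
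- **A matching lower bound.** Both branches of our rate, and the lag at which it stops improving, are optimal for two arms.

## 2. Related Work

### 2.1 Neural and Linear Contextual Bandits

NeuralUCB (Zhou et al., 2020) has a bound of the form $\tilde O(D\sqrt T)$. SquareCB (Foster and Rakhlin, 2020) with a tuned kernel ridge oracle gives $\tilde O(\sqrt{MDT})$, and Deb et al. (2024) study neural oracles for it. For contexts fixed in advance and bounded norm, Valko et al. (2013) and Kassraie and Krause (2022) obtain rates of the form $\tilde O(\sqrt{\tilde dT})$. For adaptive contexts in dimension $d\ge M$, Jin (2026) shows that the minimax rate at long horizons is $\tilde\Theta(M^{1/4}\sqrt{dT})$. All of these results concern martingale reward noise, under which $\sqrt T$ is unavoidable.

We borrow several tools:

- inverse-gap sampling (Abe and Long, 1999; Foster and Rakhlin, 2020);
- action centering to remove a baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018);
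- the online Newton potential (Hazan et al., 2007).

The shared Gaussian combines hyperplane rounding (Goemans and Williamson, 1995) with gradient estimation by random perturbation (Flaxman et al., 2005). Our lower bound spreads the norm over many weak arms, as Abe and Long do.

### 2.2 Progress Rewards and Dependent Noise

Learning progress also serves as a bandit reward in curriculum learning (Graves et al., 2017; Gu et al., 2026). Abélès et al. (2025) study linear bandits with dependent noise, where the dependence is a difficulty to be controlled. The semiparametric model of Krishnamurthy et al. (2018) accommodates our noise, but gives $\sqrt T$ rates. We know of no earlier work that determines how much telescoping noise reduces contextual regret.

## 3. Problem Formulation

### 3.1 Preliminary

Let $J(\theta)$ be the expected verifier score of the policy with parameter $\theta$. In round $t$ the scheduler picks one of $M\ge2$ rollouts, and training on it takes $\theta_{t-1}$ to $\theta_t$. Write $g_{t,a}$ for the change in $J$ that rollout $a$ would cause.

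A fresh batch from the new policy has mean score $V_{t+1}=J(\theta_t)+\xi_t$, where $\xi_t$ is centered sampling error. The performance gain used by Lu et al. is therefore
$$r_t=V_{t+1}-V_t=g_{t,a_t}+\xi_t-\xi_{t-1}.\tag{1}$$
Their additional entropy penalty is discussed in Section 5.

### 3.2 Contextual Rollout Bandit with Lag

Let $\mathcal F_t$ contain everything generated through round $t$, observed or not, with $\mathcal F_t=\mathcal F_0$ for $t\le0$.

**Definition 1 (Lag-$\tau$ problem).** In round $t$, arm $a\in[M]$ has a representation $h_{t,a}$ and a gain $g_{t,a}\in[-1,1]$. Both are $\mathcal F_{t-\tau}$-measurable. The scheduler sees the current representations, draws fresh random seeds independent of $\mathcal F_{t-1}$, chooses $a_t$, and observes (1).

We assume $|\xi_t|\le1$. For $t\ge1$, the error $\xi_t$ has mean zero given $\mathcal F_{t-1}$ and the seeds of round $t$. The regret is
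$$R_T=\sum_{t=1}^T\Big(\max_a g_{t,a}-g_{t,a_t}\Big).$$

Lag $1$ places no restriction on adaptivity and is the setting of Lu et al. Lag $T$ is the usual oblivious setting. An intermediate lag arises if rollouts wait $\tau-1$ rounds before entering the buffer, their representations are frozen, and the gain is a fixed function of the representation.

Fix a positive semidefinite kernel, such as the neural tangent kernel (NTK). Let $H$ be its Gram matrix on all $TM$ representations, and let $g$ be the stacked vector of gains.

**Assumption 2.** For known $S\ge0$ and $\tilde d\ge1$, almost surely
$$g\in\operatorname{range}(H),\qquad g^\top H^{+}g\le S^2,\qquad \log\det(I+H)\le\gamma:=\tilde d\log(1+TM).$$

These are the two complexity measures of Lu et al. We do not need their lower bound on the eigenvalues of $H$. Throughout,
$$D=\gamma+S\sqrt\gamma,\qquad L=\log_2(4TM).$$

## 4. Methodology

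### 4.1 Overall Framework

**Parameters.** The inputs are $\lambda\in(0,1]$, an integer $1\le n\le\min(\tau,T)$, a number $\beta\ge\lambda S^2+\gamma/\lambda$, and a target regret $R>0$. Put
$$\Gamma=\frac\gamma\lambda,\qquad B=\frac Tn,\qquad \eta=\frac\beta R,\qquad \alpha=\frac\beta B,\qquad d=\frac{T\beta\Gamma}{R^2},$$
$$m=\min\{M-1,\lceil\max(d,\Gamma)\rceil\},\qquad A^2=\frac{md\beta}{R^2},\qquad \epsilon=\frac1{2c_0L^4},$$
where $c_0\ge1$ is the absolute constant in Lemma A.5.

**State.** Online Gram–Schmidt gives features $z_{t,a}\in\mathbb R^{TM}$ with Gram matrix $H/\lambda$. The scheduler keeps an estimate $\phi$, initially $0$, and a matrix $W$, initially $I$.

**Blocks.** Both $\phi$ and $W$ stay fixed during a block of consecutive rounds. Within a block we use the coordinates
$$x_{t,a}=W^{-1/2}z_{t,a},\qquad f=W^{1/2}\phi.$$
At the start of each block the scheduler draws $u\sim\mathcal N(0,I)$. It then selects arms until the stopping rule below applies, and performs one update.

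### 4.2 Detailed Configuration

**Arm comparisons.** We suppress the round index. Relabel the arms so that $\langle x_1,f\rangle\ge\dots\ge\langle x_M,f\rangle$, breaking all ties deterministically.

For $2\le i\le M$, *edge* $i$ joins arm $i$ to arm $\lfloor i/2\rfloor$. The edges form a tree of degree at most $3$ and depth at most $L$. Let $\delta_i=(x_i-x_{\lfloor i/2\rfloor})/2$. For $\nu>0$ define
$$\Delta_i=\nu+\min\{2,\langle x_1-x_i,f\rangle\},\qquad \omega_i=\frac\eta{\Delta_i},\qquad \ell_i=\min(1,\omega_i)\|\delta_i\|^2,$$
with $\Delta_1=\nu$.

Let $\ell(\nu)$ be the sum of the $m$ largest $\ell_i$. It is continuous, nonincreasing, and tends to $0$. Use the least $\nu=\nu_t\ge R/T$ such that
$$\ell(\nu)\le\min\{1,\Gamma\nu/R\},\tag{2}$$
and write $\bar\ell_t=\ell(\nu_t)$.

The *active* edges are the $m$ edges with the largest $\ell_i$, omitting any with $\delta_i=0$. An active edge is *coupled* if $\omega_i>1$ and $d<n$, and is *free* otherwise. For active edges set
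$$Z=\sum_{i\text{ active}}\sqrt{\ell_i},\qquad p_i=\frac{\nu\sqrt{\ell_i}}{\Delta_iZ},\qquad v_i=\frac{\omega_i\delta_i}{p_i}.$$

**Selection.** Draw active edge $i$ with probability $p_i$. With the remaining probability play arm $1$. If edge $i$ is drawn, draw a sign $s\in\{\pm1\}$ with mean
$$0\ \text{ if $i$ is free},\qquad \frac{\|v_i\|}{A}\operatorname{sign}\langle u,v_i\rangle\ \text{ if $i$ is coupled}.$$
Play arm $i$ if $s=1$ and arm $\lfloor i/2\rfloor$ otherwise. Lemma A.1 shows that these probabilities are valid.

Let $X_t$ be the played feature. Let $y_t=sv_i$ if a free edge $i$ was drawn, and $y_t=0$ otherwise. Taking expectations over this sampling rule, define
$$\bar x_t(u)=\mathbb E[X_t\mid u],\qquad \Sigma_t(u)=\mathbb E[X_tX_t^\top\mid u],\qquad \Sigma_t=\mathbb E\,\Sigma_t(u).$$
The matrix $\Sigma_t$ is obtained by treating all signs as fair. Also put
$$G_t^\circ=\sum_{i\text{ free}}\omega_i\delta_i\delta_i^\top,\qquad G_t^\bullet=\sum_{i\text{ coupled}}\omega_i\delta_i\delta_i^\top.$$

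**Stopping rule.** Set $\vartheta_t=0$ in the first round of the block and $\vartheta_t=1/\max(1,\operatorname{tr}\Sigma_t)$ in the others. Let
$$C_t=\vartheta_t\Sigma_t+\sum_{i\text{ active}}\min(1,\omega_i)\delta_i\delta_i^\top.$$
The block ends after the first round in which it reaches length $n$, or the sum of $\operatorname{tr}C_t$ over the block reaches $\Gamma/B$, or $t=T$. Let $C=\sum_tC_t$ over the block.

**Windows.** Suppose the block is $[t_1,t_2]$. Call $t_1,t_2$ its *boundary* rounds and the others *interior*. Define
$$\chi_j(t)=\min\Big\{1,\big(2^{1-j}\min(t-t_1,t_2-t)-1\big)_+\Big\}.$$
For $0\le j\le\lfloor\log_2n\rfloor$, let $k_j=2^j$ and $w_t^j=\chi_j(t)-\chi_{j+1}(t)\in[0,1]$.

There are at most $L$ windows $w^j$. They vanish outside the interior and sum to $1$ on it. Window $j$ is supported on at most $4k_j$ rounds and has increments of size at most $2/k_j$. Hence
$$\sum_t(w^j_t-w^j_{t+1})^2\le32/k_j.\tag{3}$$
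Put
$$Y_j=\sum_tw_t^j\big(r_t-\langle X_t,f\rangle\big),\qquad \bar x^j=\sum_tw_t^j\bar x_t(u),\qquad G^j=\sum_tw_t^jG_t^\bullet.$$
Let $\Pi_j$ project onto the eigenspaces of $G^j$ with eigenvalue greater than $1/(BL)$.

**Update.** Form $U=U'+U''+\sum_jU_j$, where
$$U'=\sum_t\vartheta_t\big(r_tX_t-\Sigma_t(u)f\big),\qquad U''=\sum_{t\text{ boundary}}\big(r_ty_t-G_t^\circ f\big),$$
$$U_j=\Big(\alpha k_j\bar x^j+\sqrt{\pi/2}\,A\,\Pi_ju+\sum_{t:\,w_t^j>0}y_t\Big)Y_j.$$
Then set
$$\phi\leftarrow\phi+\epsilon W^{-1/2}(I+\epsilon C)^{-1}U,\qquad W\leftarrow W^{1/2}(I+\epsilon C)W^{1/2}.\tag{4}$$

The terms containing $\Pi_ju$ and $y_t$ learn differences between arms. The term $U'$ and the terms containing $\bar x^j$ learn the trend, which keeps the residuals $Y_j$ small.

Each round needs polynomially many matrix operations in dimension $TM$ and one monotone scalar search. The scheduler works directly with the kernel, so there is no condition on network width.

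## 5. Theoretical Analysis

All proofs are in Appendix A.

**Theorem 3 (Upper bounds).** Under Assumption 2, the scheduler can be tuned to satisfy either of the following bounds on every lag-$\tau$ problem.

(a) With $n=\min\{\tau,\max(1,\lfloor\sqrt T/D\rfloor)\}$,
$$\mathbb E R_T=O\Big(L^6\,(\gamma+D^{2/3})\,\sqrt T\,n^{-1/6}\Big).$$

(b) If $MD\le T$, then with $n=\min\{\tau,\lfloor\sqrt{T/(MD)}\rfloor\}$,
$$\mathbb E R_T=O\Big(L^6\sqrt{MT}\,\min\{D^{1/2}n^{-1/4},\ D^{2/3}n^{-1/3}\}\Big).$$

Up to logarithms, part (a) is never worse than the $D\sqrt T$ bound of Lu et al. At $\tau=1$ it reads
$$\tilde O\Big(\sqrt T\big(\tilde d+S^{2/3}\tilde d^{1/3}\big)\Big).$$

Part (b) equals the SquareCB rate at $\tau=1$ and improves on it by a factor of at least $n^{1/4}$ in general. For fixed $M$ and $\tau\ge\sqrt{T/D}$, it becomes
$$\tilde O\Big(\min\{T^{3/8}D^{5/8},\ T^{1/3}D^{5/6}\}\Big).$$
The next theorem shows that these exponents are optimal.

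**Theorem 4 (Lower bound).** Let $M=2$, $\tilde d\ge2$, $S\ge\sqrt\gamma$ and $2D\le T$. For any $\tau\ge1$, let $n$ be as in Theorem 3(b). There is a kernel such that every scheduler has a lag-$\tau$ problem satisfying Assumption 2 on which
$$\mathbb E R_T\ge c\sqrt T\,\min\{D^{1/2}n^{-1/4},\ D^{2/3}n^{-1/3}\},$$
where $c>0$ is an absolute constant.

In particular, a growing lag is necessary for regret $o(\sqrt T)$.

**Scope.**

- When $n=1$, the proof uses only that $|r_t|\le3$ and that the conditional mean of $r_t$ is $g_{t,a_t}$ plus an $\mathcal F_{t-1}$-measurable offset. The $\tau=1$ bounds therefore also hold for ordinary bounded martingale noise. They cover the full normalized reward of Lu et al., including its entropy penalty, with $g$ taken to be the conditional mean reward.
- When $n>1$, the form (1) is essential. It covers the entropy penalty, after rescaling, if the penalty's indicator does not switch.
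- The guarantees are for the scheduler of Section 4, which needs $\tau$, $S$ and $\tilde d$ as inputs. We claim nothing about the $\epsilon$-greedy network of Lu et al.
- Theorem 4 is a worst case over kernels and has two arms. It does not settle the dependence on $M$, or the rate for the NTK in a fixed input dimension.
- Definition 1 does not bound the cumulative gain. For $\tau\le\sqrt{T/(2D)}$, the hard instance keeps it in $[-1/8,1/8]$, so a bounded score does not help in that range. For larger lags the hard instance is not so confined.

## 6. Conclusion

We sharpened the regret bound for contextual rollout bandits under full adaptivity. We also determined, for two arms and up to logarithms, how the minimax regret falls from $\sqrt T$ to $T^{1/3}$ as the lag grows. The optimal dependence on $M$ and adaptation to an unknown lag remain open. We have not evaluated the scheduler empirically.

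## Appendix A. Proof of Theorems

### A.1 Definitions

The symbol $\lesssim$ hides absolute constants. Call the parameters *admissible* if
$$R^2\ge\beta\Gamma,\tag{P1}$$
$$R^2\ge mB\max\{\Gamma,\min(d,d^2/n)\},\tag{P2}$$
$$n=1,\quad\text{or else}\quad n\beta\le B\ \text{ and }\ R\le2B.\tag{P3}$$
We will show that admissible parameters give $\mathbb ER_T\lesssim L^6R$. All lemmas below assume admissibility.

Condition (P1) gives $d\le T$ and $\Gamma\le R$. Condition (P2) gives
$$A^2\le\alpha\ \text{ if }d\ge n,\qquad A^2d/n\le\alpha\ \text{ if }d<n.\tag{5}$$

**Conditioning.** Consider a block starting at $t_1$. In Sections A.2 and A.3, expectations are conditional on $\mathcal F_{t_1-1}$.

Since $n\le\tau$, this conditioning fixes all representations and gains in the block. It also fixes the block's length, because the stopping rule involves neither $u$ nor the sampled actions. Given $u$, the edge and sign draws of different rounds are independent.

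Later seeds are independent of the past. So the variables $\xi_t$ with $t\ge t_1$ remain martingale differences after conditioning on all the draws of the block.

**Error.** Let $\mathcal Z_b$ be the span of the features offered through block $b$. Let $\phi_b^*\in\mathcal Z_b$ satisfy $\langle z_{t,a},\phi_b^*\rangle=g_{t,a}$ for all those features. It exists by Assumption 2 and is fixed by the conditioning above. In block $b$, put
$$e=W^{1/2}(\phi_b^*-\phi),\qquad \Phi=\|e\|^2.$$
Then $g_{t,a}=\langle x_{t,a},f+e\rangle$. Finally, define
$$\varsigma_t=\frac1T+\frac{\bar\ell_t}\Gamma,\qquad Q_t=\sum_{i\text{ active}}\omega_i\langle\delta_i,e\rangle^2+\varsigma_t\Phi,$$
and the block totals
$$Q=\sum_tQ_t,\quad P=\sum_t\vartheta_te^\top\Sigma_te,\quad F=\sum_j\alpha k_j\,\mathbb E\langle\bar x^j,e\rangle^2,\quad \kappa=\frac3B+\sum_t\varsigma_t.$$

### A.2 Lemmas on a Single Round

**Lemma A.1 (Sampling).** In every round:

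1. $\sum_ip_i\le1$ and $\sum_ip_i\Delta_i\le\nu_t$.
2. Each inactive edge has $\omega_i\|\delta_i\|^2\le\varsigma_t$.
3. $\operatorname{tr}G_t^\bullet\le d/T$ and $\operatorname{tr}G_t^\circ\le2$.
4. Each coupled edge has $\|v_i\|\le A$. Also $\mathbb E[\|y_t\|^2\mid u]\le2\alpha$.
5. $\Sigma_t(u)\preceq2\Sigma_t$, and
$$\mathbb E[y_t\mid u]=0,\qquad \mathbb E[y_tX_t^\top\mid u]=G_t^\circ,\qquad \sqrt{\pi/2}\,A\,\mathbb E[u\,\bar x_t(u)^\top]=G_t^\bullet.$$

*Proof.* Item 1 follows from the definition of $p_i$ and from $\Delta_i\ge\nu$.

We have $\omega_i\|\delta_i\|^2=\max(1,\omega_i)\ell_i$ and $\omega_i\le\eta/\nu$. By (2),
$$\eta\bar\ell_t/\nu\le\eta\Gamma/R=d/T.$$
So active edges with $\omega_i>1$ contribute at most $d/T\le1$ to the traces, and the other active edges contribute at most $\bar\ell_t\le1$. This proves item 3.

If an inactive edge has $\delta_i\ne0$, then $m\ge\max(d,\Gamma)$ and $\ell_i\le\bar\ell_t/m$. Thus $\omega_i\|\delta_i\|^2\le(\bar\ell_t+d/T)/m\le\varsigma_t$, which is item 2.

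For item 4, note that
$$\|v_i\|^2=\frac{\eta^2Z^2}{\nu^2\min(1,\omega_i)},\qquad Z^2\le m\bar\ell_t\le\frac{m\Gamma\nu}R.$$
If $\omega_i>1$, then $\nu\ge R/T$ gives $\|v_i\|^2\le\eta^2m\Gamma T/R^2=A^2$. Such edges are free only when $d\ge n$, so by (5) they contribute at most $\alpha$ to $\mathbb E[\|y_t\|^2\mid u]$. By item 1 and (P2), the remaining edges contribute
$$\frac{\eta Z^2}{\nu^2}\sum_{\omega_i\le1}p_i\Delta_i\le\frac{\eta m\Gamma}R\le\alpha.$$

For item 5, each sign has conditional probability at most $1$ and marginal probability $1/2$. This gives the matrix inequality. When edge $i$ is drawn, $X_t$ is its midpoint plus $s\delta_i$. The identities now follow from $p_iv_i=\omega_i\delta_i$ and
$$\mathbb E[u\operatorname{sign}\langle u,v\rangle]=\sqrt{2/\pi}\;v/\|v\|.\qquad\blacksquare$$

**Lemma A.2 (Regret of a round).** Let $E_a=\langle x_a-x_1,e\rangle$. Then
$$E_a^2\le4L^2\Delta_aQ_t/\eta\quad\text{for every arm }a,\tag{6}$$
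and
$$\mathbb E\big[\max_ag_{t,a}-g_{t,a_t}\big]\le3\min(\nu_t,1)+2L^2Q_t/\eta.$$

*Proof.* We have $E_a=2\sum_i\langle\delta_i,e\rangle$, summed along the path from $a$ to $1$. This path has at most $L$ edges, each with $\Delta_i\le\Delta_a$. Every edge satisfies $\omega_i\langle\delta_i,e\rangle^2\le Q_t$, by Lemma A.1(2) if it is inactive. This proves (6).

By the AM–GM inequality, $|E_a|\le\Delta_a+L^2Q_t/\eta$. Since $g_{t,a}-g_{t,1}=E_a-\langle x_1-x_a,f\rangle$ and gains differ by at most $2$,
$$g_{t,a}-g_{t,1}\le\nu_t+L^2Q_t/\eta,\qquad g_{t,1}-g_{t,a}\le2\Delta_a+L^2Q_t/\eta.$$
Apply the first bound to the best arm. Apply the second to the played arm whenever an edge $i$ is drawn, noting that both endpoints have $\Delta_a\le\Delta_i$.

By Lemma A.1(1), the expected regret is at most $3\nu_t+2L^2Q_t/\eta$. It is also at most $2$, which handles $\nu_t>1$. $\blacksquare$

### A.3 Lemmas on Blocks

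**Lemma A.3 (Budgets).** Every block has $\operatorname{tr}C\le3$. On interior rounds, $\vartheta_t=1$ and $\nu_t\le2$. Moreover, $\sum_{t\text{ interior}}\operatorname{tr}\Sigma_t\le\alpha$.

Almost surely, the whole run has at most $4B/\epsilon$ blocks, and
$$\sum_{t=1}^T\operatorname{tr}C_t\le\frac{2\Gamma}\epsilon,\qquad \sum_b\kappa_b\le\frac{15}\epsilon,\qquad \sum_{t=1}^T\min(\nu_t,1)\le\frac{5R}\epsilon.$$

*Proof.* We have $\bar\ell_t\le\operatorname{tr}C_t\le2$. By the minimality of $\nu_t$,
$$\nu_t=R/T,\quad\text{or}\quad\nu_t=R\bar\ell_t/\Gamma,\quad\text{or}\quad\bar\ell_t=1.\tag{7}$$

The claims about a single block are immediate if $n=1$. If $n>1$, the rounds before the last have total trace less than $\Gamma/B\le\alpha\le1/2$, by (P3). This gives the claims on $C$, $\vartheta_t$ and $\Sigma_t$. Together with (7), it gives $\nu_t\le R/B\le2$ on interior rounds.

The tree has degree at most $3$, so $C_t\preceq3\sum_ax_{t,a}x_{t,a}^\top$. Since $\epsilon\le1/3$, we always have $W\preceq I+\sum_{t,a}z_{t,a}z_{t,a}^\top$. Bernoulli's inequality then gives
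$$\log\det W\le\log\det(I+H/\lambda)\le\gamma/\lambda=\Gamma.$$
Each block increases $\log\det W$ by
$$\log\det(I+\epsilon C)\ge\log(1+\epsilon\operatorname{tr}C)\ge\tfrac\epsilon2\operatorname{tr}C.$$
This proves the bound on the total trace.

By the stopping rule, there are at most $B+2B/\epsilon+1\le4B/\epsilon$ blocks. Also $\sum_t\varsigma_t\le1+2/\epsilon$, which gives the bound on $\sum_b\kappa_b$.

Finally, (7) and $\Gamma\le R$ give $\min(\nu_t,1)\le R/T+2R\bar\ell_t/\Gamma$. Sum this over $t$. $\blacksquare$

For the next two lemmas, split each window residual as
$$Y_j=\langle\bar x^j,e\rangle+\sum_t\zeta_t+N,\tag{8}$$
where
$$\zeta_t=w_t^j\langle X_t-\bar x_t(u),e\rangle,\qquad N=\sum_t(w_t^j-w_{t+1}^j)\xi_t.$$
This is summation by parts in (1). The window vanishes at $t_1$, so $N$ does not involve $\xi_{t_1-1}$. Given all draws of the block, $N$ therefore has mean zero and, by (3), second moment at most $32/k_j$. Given $u$, the pairs $(y_t,\zeta_t)$ are independent and centered.

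**Lemma A.4 (Drift).** $\mathbb E\langle U,e\rangle\ge P+F+Q-\kappa\Phi$.

*Proof.* Since $\vartheta_{t_1}=0$, all noise in $U'$ has mean zero given the draws. Hence $\mathbb E\langle U',e\rangle=P$.

In $U''$, the fixed number $\xi_{t_1-1}$ multiplies the centered vector $y_{t_1}$. Thus $\mathbb EU''=\sum_{t\text{ boundary}}G_t^\circ e$.

By (8) and Lemma A.1(5),
$$\mathbb E\langle U_j,e\rangle=\alpha k_j\,\mathbb E\langle\bar x^j,e\rangle^2+e^\top\Pi_jG^je+\sum_tw_t^j\,e^\top G_t^\circ e.$$
By the definition of $\Pi_j$, we have $e^\top\Pi_jG^je\ge e^\top G^je-\Phi/(BL)$.

Now sum over the windows and add $U''$. Up to a loss of $\Phi/B$, this recovers $\omega_i\langle\delta_i,e\rangle^2$ for every active edge except the coupled edges of boundary rounds. Those exist only if $d<n$, and they contribute at most $2d\Phi/T\le2\Phi/B$. The rest of $Q$ is $\sum_t\varsigma_t\Phi$. $\blacksquare$

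**Lemma A.5 (Second moment).** For an absolute constant $c_0\ge1$, independent of $\epsilon$,
$$\mathbb E\|U\|^2\le c_0L^4\big(P+F+Q+\alpha+\operatorname{tr}C+\Phi/B\big).$$

*Proof.* We use $\|Ge\|^2\le(\operatorname{tr}G)\,e^\top Ge$ for $G\succeq0$.

*The term $U'$.* Write it as
$$\sum_t\vartheta_t\Sigma_t(u)e+\sum_t\vartheta_t\big(g_{t,a_t}X_t-\mathbb E[g_{t,a_t}X_t\mid u]\big)+\sum_t\vartheta_tX_t(\xi_t-\xi_{t-1}).$$
The matrix in the first sum has trace at most $6$, so that sum has second moment at most $6P$. The second sum has second moment at most $\operatorname{tr}C$, by conditional independence. The third is a difference of two martingale sums and has second moment at most $4\operatorname{tr}C$.

*The term $U''$.* It has at most two summands. Each has squared mean $\|G_t^\circ e\|^2\le2Q_t$. Since $|r_t|\le3$, each has variance at most $9\,\mathbb E\|y_t\|^2\le18\alpha$.

*The terms $U_j$.* These vanish if $n=1$, so assume $n>1$. Fix $j$ and write $k=k_j$. By (P3), $k\alpha\le1$ and $\alpha/\eta=R/B\le2$. Put
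$$\Psi=\alpha k\bar x^j+\sqrt{\pi/2}\,A\Pi_ju,\qquad y=\sum_{t:\,w_t^j>0}y_t,\qquad \zeta=\sum_t\zeta_t,\qquad \bar\zeta=\langle\bar x^j,e\rangle.$$
Then $U_j=(\Psi+y)(\bar\zeta+\zeta+N)$, and $\Psi,\bar\zeta$ are functions of $u$. Lemmas A.1 and A.3 give
$$\mathbb E[\|y\|^2\mid u]\le8k\alpha,\qquad \mathbb E[\zeta^2\mid u]\le2P.$$

On interior rounds $\Delta_a\le4$, so (6) gives $\zeta_t^2\le4\max_aE_a^2\le64L^2Q_t/\eta$. Expanding the product over independent centered pairs and applying Cauchy–Schwarz,
$$\mathbb E[\|y\|^2\zeta^2\mid u]\le3\,\mathbb E[\|y\|^2\mid u]\,\mathbb E[\zeta^2\mid u]+\sum_t\mathbb E[\|y_t\|^2\zeta_t^2\mid u]\lesssim k\alpha P+L^2Q.$$
It follows that
$$\mathbb E[\|U_j\|^2\mid u]\lesssim(\|\Psi\|^2+k\alpha)\Big(\bar\zeta^2+P+\frac1k\Big)+L^2Q.\tag{9}$$

It remains to control $\Psi$. By Cauchy–Schwarz and Lemma A.3,
$$\|\bar x^j\|^2\le4k\sum_{t\text{ interior}}\operatorname{tr}\Sigma_t(u)\le8k\alpha\le8.$$
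In particular, $\bar\zeta^2\le8\Phi$.

If $d\ge n$, then $\Pi_j=0$. Otherwise $\operatorname{rank}\Pi_j\le BL\operatorname{tr}G^j\le4Lkd/n$, and (5) gives $A^2\operatorname{rank}\Pi_j\le4Lk\alpha$. Let $K=\|\Pi_ju\|^2/\operatorname{rank}\Pi_j$, with $K=0$ if $\Pi_j=0$. Then
$$\|\Psi\|^2+k\alpha\lesssim Lk\alpha(1+K).$$

The variable $K$ is zero or an average of squared standard normals. Thus $\mathbb EK\le1$ and, by convexity, $\mathbb E\exp(K/4)\le\sqrt2$. This gives $\mathbb E(K-4L)_+\le4\sqrt2\exp(-L)\le6/T$, and hence
$$\mathbb E[K\bar\zeta^2]\le4L\,\mathbb E\bar\zeta^2+48\Phi/T.$$
Substituting in (9) and using $k\alpha\le1$,
$$\mathbb E\|U_j\|^2\lesssim L^2\big(F+P+Q+\alpha+\Phi/B\big).$$
The vector $U$ has at most $L+2$ summands $U',U'',U_j$, so Cauchy–Schwarz finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 3

**One block.** Let $\Phi^+$ be the value of $\|W^{1/2}(\phi_b^*-\phi)\|^2$ after the update (4). Expanding the square gives
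$$\Phi^+\le\Phi+\epsilon\,e^\top Ce-2\epsilon\langle U,e\rangle+\epsilon^2\|U\|^2.$$
We have $e^\top Ce\le P+Q$. Lemmas A.4 and A.5, together with $\epsilon c_0L^4=1/2$, give
$$\mathbb E[\Phi^+\mid\mathcal F_{t_1-1}]\le(1+3\epsilon\kappa)\Phi-\frac\epsilon2Q+\frac\epsilon2(\alpha+\operatorname{tr}C).\tag{10}$$

**Between blocks.** By induction, after block $b-1$ both $\phi$ and the range of $W-I$ lie in $\mathcal Z_{b-1}$. The difference $\phi_b^*-\phi_{b-1}^*$ is orthogonal to that space. With $\phi_0^*=0$ and $\Phi_0^+=0$, it follows that
$$\Phi_b=\Phi_{b-1}^++\|\phi_b^*-\phi_{b-1}^*\|^2.$$
These differences are mutually orthogonal, so
$$\sum_b\|\phi_b^*-\phi_{b-1}^*\|^2=\lambda\,g^\top H^+g\le\beta.$$

**Summation.** We discount as in Robbins and Siegmund (1971). Let
$$\Lambda_b=\prod_{b'\le b}(1+3\epsilon\kappa_{b'})^{-1}.$$
This is fixed by the conditioning for block $b$, and Lemma A.3 gives $\exp(-45)\le\Lambda_b\le1$.

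Multiply (10) by $\Lambda_b$, take expectations, and sum over $b\le T$, letting nonexistent blocks make no change. The same inequality shows inductively that all these expectations are finite. The potentials telescope, and Lemma A.3 gives
$$\frac\epsilon2\exp(-45)\,\mathbb E\sum_{t=1}^TQ_t\le\beta+\frac\epsilon2\Big(\alpha\frac{4B}\epsilon+\frac{2\Gamma}\epsilon\Big)\le4\beta.$$
By Lemmas A.2 and A.3, admissible parameters therefore satisfy
$$\mathbb ER_T\lesssim\frac R\epsilon+\frac{L^2\beta}{\epsilon\eta}\lesssim L^6R.$$
It remains to choose such parameters.

**Part (a).** Let $D_1=\max(\gamma,D^{2/3})$, so that $1\le D_1\le D$. Take
$$\lambda=1,\qquad \beta=S^2+\gamma,\qquad R=\sqrt{2T}\,D_1n^{-1/6}.$$
Then $\beta\le\beta\Gamma\le D^2$ and $\max(d,\Gamma)\le D_1n^{1/3}$. Hence
$$mB\max(d,\Gamma)\le2D_1^2n^{2/3}T/n=R^2,$$
which gives (P2).

If $n>1$, then $n^2D^2\le T$. This implies $R^2\ge D^2$, $n\beta\le B$ and $R\le2B$, so (P1) and (P3) hold.

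If $n=1$, we may assume $R\le T$, because $R_T\le2T$ always. Then $D^{4/3}\le T$, so $R^2\ge TD^{4/3}\ge D^2$. This gives (P1).

**Part (b).** Take $\lambda=\gamma/D$. Then $\Gamma=D$ and $\lambda S^2\le D$, so we may set
$$\beta=2D,\qquad R=2\sqrt{MT}\,\min\{D^{1/2}n^{-1/4},D^{2/3}n^{-1/3}\}.$$
From $n^2MD\le T$ we get $n\beta\le B$ and $R\le2\sqrt{MTD}\le2B$. This is (P3).

In both branches of the minimum, $R^2\ge4MBD$. Since $B\ge D$, this proves (P1), and it also gives $R^2\ge mB\Gamma$.

Now $d=2TD^2/R^2$. In the first branch, $R^4\ge2MBTD^2$, so $R^2\ge mBd$. In the second, $R^6\ge4MBT^2D^4/n$, so $R^2\ge mBd^2/n$. Thus (P2) holds. $\blacksquare$

### A.5 Proof of Theorem 4

**Kernel.** Arms have *types*. Type $i$ has feature $\sqrt{1-\rho^2}\,\mathbf e_0+\rho\,\mathbf e_i$, where the vectors $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal and $\rho^2=\gamma/(4T)$.

For any sequence of offered types, $H$ is the sum of a rank-one matrix of trace at most $2T$ and a positive semidefinite matrix of trace $2T\rho^2$. Therefore
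$$\log\det(I+H)\le\log(1+2T)+2T\rho^2\le\gamma.$$
If type $i$ has gain $g_i$, the vector $\sum_ig_i\mathbf e_i/\rho$ interpolates the gains. Since $D\le2S\sqrt\gamma$, Assumption 2 holds whenever
$$\sum_ig_i^2\le\frac{D^2}{16T}.\tag{11}$$

**Noise.** Let $\xi_0=0$. Let the other $\xi_t$ be independent with density $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Since $\|(\sqrt\psi)'\|_2^2=\pi^2/4$, the Hellinger affinity between $\psi$ and its translate by $s$ satisfies
$$\int\sqrt{\psi(x)\psi(x-s)}\,dx\ge1-2s^2.\tag{12}$$

**Decision rounds.** For a constant $c_1\le1/8$ to be chosen, let
$$N=\big\lceil\max\{D\sqrt n,(Dn)^{2/3}\}\big\rceil,\qquad \Delta=\frac{c_1D}{\sqrt{TN}}.$$
Note that $N\le2Dn\le T$. Create $N$ pairs of types. The two types of pair $j$ have gains $\sigma_j\Delta$ and $-\sigma_j\Delta$, where $\sigma\in\{\pm1\}^N$ is unknown. Together the pairs use at most half of the budget (11).

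Divide time into $q=\lfloor T/(2n)\rfloor$ periods of $2n$ rounds, so that $qn\ge T/4$. Leftover rounds offer two copies of a type with gain zero.

The first $n$ rounds of each period are *decision rounds*. They offer the pairs in cyclic order, continuing from one period to the next. If pair $j$ is offered $n_{j,p}$ times in period $p$, then
$$n_{j,p}\le1+n/N,\qquad \sum_pn_{j,p}\le2T/N.\tag{13}$$

**Masking rounds.** Each of the last $n$ rounds of a period offers two copies of a single type, chosen as follows.

*Case 1: $n=\tau$.* Offer the type that was rejected $n$ rounds earlier. This has lag $\tau$. The cumulative gain returns to zero at the end of every period, and its absolute value never exceeds $n\Delta\le1/8$.

*Case 2: $n<\tau$.* Now $n\ge\sqrt{T/(8D)}$. Throughout the second half of period $p$, offer a new type with gain $\mu_p/(32n^{3/2})$. The $\mu_p$ are drawn independently from $\psi$ at time $0$, so the instance is oblivious. The squared gains of these types sum to at most
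$$\frac{q}{32^2n^3}\le\frac{T}{2\cdot32^2n^4}\le\frac{D^2}{32T}.$$

Thus (11) holds in both cases.

**Indistinguishability.** Fix the scheduler's seeds. Observing the rewards is equivalent to observing $J_t+\xi_t$, where $J_t=\sum_{s\le t}g_{s,a_s}$. Form a transcript of these observations over the $q$ periods. In Case 2, insert one more entry after the decision rounds of each period: the exact value that $J$ will have at the end of that period.

In both cases, earlier entries determine the value of $J$ at the start of a period, independently of $\sigma$. Now flip $\sigma_j$ while holding the earlier entries fixed. The conditional laws of the entries of period $p$ change as follows.

- An observation in a decision round is translated by at most $2\Delta n_{j,p}$.
- In Case 1, the same holds in masking rounds, where $J_t$ is the sum of the gains not yet cancelled.
- In Case 2, the inserted entry is the mid-period value of $J$ plus $\mu_p/(32\sqrt n)$. It is translated by at most $2\Delta n_{j,p}$.
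- In the masking rounds of Case 2, $J_t$ is a fixed convex combination of the mid-period value and the inserted entry. These observations are also translated by at most $2\Delta n_{j,p}$.

The affinity of two transcript laws is at least the product of uniform lower bounds on the conditional affinities. This follows by integrating out the entries from last to first. By (12) and (13), one minus the affinity is at most an absolute constant times
$$n\Delta^2\sum_pn_{j,p}^2\le2c_1^2\Big(\frac{D^2n}{N^2}+\frac{D^2n^2}{N^3}\Big)\le4c_1^2.$$
Total variation distance is at most $\sqrt{1-\text{affinity}^2}$. For a sufficiently small absolute $c_1$, it is therefore at most $1/2$.

**Regret.** Draw $\sigma$ uniformly. In each decision round, the two-point testing bound shows that the scheduler picks the worse type with probability at least $1/4$. Each such error costs $2\Delta$. After averaging over the seeds, some $\sigma$ satisfies
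$$\mathbb ER_T\ge\frac{qn\Delta}2\ge\frac{c_1D}8\sqrt{\frac TN}\ge c\sqrt T\,\min\{D^{1/2}n^{-1/4},\ D^{2/3}n^{-1/3}\}.\qquad\blacksquare$$
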